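\documentclass[10pt,twocolumn]{ieeeconf}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=.7in]{geometry}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{defn}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{problem}{\textbf{Problem}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\EVaR}{\mathrm{EVaR}}
\newcommand{\eps}{\varepsilon}

\title{What Nested Risk Guarantees in\\ Stochastic Shortest Path Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what the nested coherent risk of a policy implies about the distribution of the total cost that the policy accrues. For conditional value-at-risk (CVaR), we find the exact range of nested values that any given finitely supported cost distribution can have, over all Markov decision processes and all horizons. The lower end of this range is computed in at most two closed-form steps per atom. For every law-invariant coherent risk measure other than the worst case, we show that nesting controls the moments of the cost up to a finite order and no further. If the measure is concave in the distribution, as spectral and divergence-based measures are, we identify the guarantee with an explicit Orlicz norm, within a factor of four. In particular, nested entropic value-at-risk (EVaR) at level $\eps$ amounts to a bound on one moment, of order about $e\log(1/\eps)$, and gives no bound on the EVaR of the total cost.
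\end{abstract}

\section{Introduction}

In a stochastic shortest path (SSP) problem, an agent must drive a Markov decision process (MDP) to a goal at low total cost. When a mission is run only once, as with a planetary rover, the tail of the cost distribution matters as much as its mean. Coherent risk measures~\cite{artzner} have been proposed for this purpose in robotics~\cite{majumdar}. Applying such a measure at every stage, in \emph{nested} form, preserves dynamic programming~\cite{rusz,cavus}. Ahmadi, Dixit, Burdick, and Ames~\cite{ahmadi} took this approach to SSP planning with conditional value-at-risk (CVaR) and entropic value-at-risk (EVaR). Their aim was to guard against rare, costly outcomes, and they assessed this by counting failures in simulation.

However, a nested risk value is not a statistic of the total cost. It also depends on the order in which uncertainty is resolved, unless the one-step measure is the expectation or the worst case~\cite{kupper,shapiro}. The resulting lack of an interpretation is a standing objection to nested risk~\cite{iancu,su}. A planner who is told that a policy has nested risk $40$ would like to know which cost distributions this rules out.

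Earlier work compares a nested measure with a given static one. Xin and Shapiro~\cite{xin} derived lower and upper bounds for nested law-invariant measures. Iancu, Petrik, and Subramanian~\cite{iancu}, whose work is the closest to this paper, studied the best multiplicative factors between the two on a fixed scenario tree. They showed that nested CVaR can lie on either side of static CVaR and that the factors are NP-hard to compute in general, and they reported analytic factors for two-period CVaR. Weber~\cite{weber} and Lacker~\cite{lacker} studied one-sided forms of time consistency, under which a measure is controlled by its own conditional versions. Expectiles are an example~\cite{bellini}. These results do not determine which distributions are compatible with a given nested value.

In this paper, we determine the least nested value $R_\rho(X)$ that a total cost distributed as $X$ can have, over all MDPs and horizons. This is the strongest guarantee on the cost distribution that follows from the nested value alone. For CVaR, we compute $R_\rho$ exactly (Theorem~\ref{thm:cvar}). We also find the optimal exponential tail rate when the risk-to-go is bounded over all states (Theorem~\ref{thm:rate}). For an arbitrary law-invariant coherent measure, we determine which moments $R_\rho$ controls (Theorem~\ref{thm:moment}). For measures that are concave in the distribution, we give the sharp bound on every convex loss and show that $R_\rho$ is within a factor of four of an explicit Orlicz norm (Theorem~\ref{thm:orlicz}).

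The two measures used in~\cite{ahmadi} turn out to behave very differently. Static $\CVaR_\eps$ is at most $2-\eps$ times its nested version. Static $\EVaR_\eps$ can exceed its nested version by any factor, even with unit costs.

Our method views the risk-to-go as the fortune of a gambler in an unfavorable casino. The use of excessive functions to bound such a gambler is due to Dubins and Savage~\cite{dubins}. The main task here is to construct the optimal strategy, and a matching excessive function, when the entire terminal distribution is prescribed.

Section II fixes definitions, and Section III states the problem and two basic lemmas. Section IV solves it for CVaR, and Section V treats general measures. Section VI gives examples, and Section VII concludes. The Appendix specializes Section V to CVaR and EVaR.

\textbf{Notation:} We write $x_+=\max\{x,0\}$ and $\|X\|_r=(\E|X|^r)^{1/r}$. A random variable is \emph{simple} if it takes finitely many values. The variable $B_p$ equals $1$ with probability $p$ and $0$ otherwise. Law-invariant functionals are applied both to random variables and to their laws. Logarithms are natural.

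\section{Preliminaries}

We use the model of~\cite{ahmadi}.

\begin{defn}[MDP]
An MDP consists of finite sets of states $\mathcal S$ and actions $Act$, transition probabilities $T(s'\mid s,\alpha)$, costs $c(s,\alpha)\ge0$, an initial state $s_0$, and an absorbing, cost-free goal $s^g$. A policy maps histories to actions.
\end{defn}

Given a policy, let $c_t$ be the cost at stage $t$. We set $X_N=c_0+\dots+c_N$ and call $X=\lim_N X_N$ the \emph{total cost}.

\begin{defn}[Risk Measure]
Throughout, $\rho$ is a law-invariant coherent risk measure on the bounded random variables of a standard atomless probability space. That is, $\rho(Z)$ depends only on the law of $Z$, is monotone and convex in $Z$, and satisfies $\rho(a+bZ)=a+b\rho(Z)$ for $a\in\mathbb R$ and $b\ge0$. It is \emph{mixture concave} if
\[
\rho(t\mu+(1-t)\nu)\ge t\rho(\mu)+(1-t)\rho(\nu)
\]
for all laws $\mu,\nu$ and all $t\in[0,1]$.
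\end{defn}

Every law-invariant coherent $\rho$ satisfies $\E Z\le\rho(Z)\le\max Z$ for simple $Z$~\cite{follmer,jouini}. For $\eps\in(0,1)$, the main examples are~\cite{rockafellar,javid}
\begin{align}
\CVaR_\eps(Z)&=\min_{\zeta\in\mathbb R}\big\{\zeta+\eps^{-1}\E(Z-\zeta)_+\big\},\label{eq:cvar}\\
\EVaR_\eps(Z)&=\inf_{\zeta>0}\ \zeta^{-1}\log\big(\eps^{-1}\E e^{\zeta Z}\big).
\end{align}
Both are infima of concave functions of the law, so both are mixture concave. So are spectral measures, which are averages of CVaRs, and worst-case expectations over $f$-divergence balls, whose dual form is an infimum of expectations. Not every coherent measure is mixture concave~\cite{acciaio}. We will often use
\begin{equation}\label{eq:two}
\CVaR_\eps\big(a+(z-a)B_q\big)=a+(z-a)\min\{1,q/\eps\}
\end{equation}
for $a\le z$.

\begin{defn}[Nested Risk]
Let $\rho_t$ apply $\rho$ to the conditional law given the history up to stage $t$. The nested risk of a policy is $J=\lim_N J_N$, where
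\[
J_N=c_0+\rho_0\big(c_1+\rho_1(c_2+\dots+\rho_{N-1}(c_N)\cdots)\big).
\]
\end{defn}

The sequence $J_N$ is nondecreasing, so the limit exists in $[0,\infty]$, and $\E X\le J$.\footnote{Proposition 2 of~\cite{ahmadi} asserts that $J<\infty$ whenever the goal is reachable under every policy. This fails for $\CVaR_\eps$ at a unit-cost state with a self-loop of probability in $[\eps,1)$; see also~\cite{su}. We do not use that proposition.}

\section{Problem Formulation}

A \emph{tree} is a finite rooted tree with transition probabilities on its edges and nonnegative labels on its leaves. Its \emph{law} is that of the label reached from the root. The \emph{value} of a leaf is its label, and the value of any other node is $\rho$ of the value of its random child. The value of the tree is that of its root.

Unrolling a policy for $N$ stages gives a tree with the law of $X_N$. By translation invariance, its value is $J_N$. Conversely, every tree is an acyclic MDP with one action, in which each leaf charges its label and moves to the goal.

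\begin{problem}
\textit{For a finitely supported law $\mu$ on $[0,\infty)$, find}
\[
R_\rho(\mu)=\inf\{\text{value of }\mathcal T:\ \mathcal T\text{ is a tree with law }\mu\}.
\]
\end{problem}

For every MDP and policy,
\begin{equation}\label{eq:cert}
R_\rho(X_N)\le J\quad\text{for all }N,
\end{equation}
and $R_\rho$ is the largest function of the law with this property. It also describes the planner's choices. A risky route with cost law $\mu$ can be strictly preferred to a safe route of cost $v$ in some MDP if and only if $R_\rho(\mu)<v$. We write $R$ when $\rho$ is clear.

The first lemma gives upper bounds on $R$.

\begin{lemma}\label{lem:ops}
\textit{Let $X,Y\ge0$ be simple.\\
\textbf{(i)} $R(X)\le\rho(X)$, and $R(a+bX)\le a+bR(X)$ for $a,b\ge0$.\\
\textbf{(ii)} $R(\sum_i t_i\mu_i)\le\max_iR(\mu_i)$ for every finite mixture.\\
\textbf{(iii)} If $Y$ stochastically dominates $X$, then $R(X)\le R(Y)$.\\
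\textbf{(iv)} If $X,Y$ are independent, then $R(XY)\le R(X)R(Y)$.}
\end{lemma}
\begin{proof}
For (i), use a one-stage tree for the first claim and relabel the leaves for the second. For (ii), join trees for the $\mu_i$ under a new root. For (iii), take a coupling with $X\le Y$. In a tree for $Y$, replace each leaf $y$ by a node that draws $X$ given $Y=y$. This node has value at most $y$. For (iv), replace each leaf $x$ of a tree for $X$ by a tree for $Y$ scaled by $x$, and use homogeneity.
\end{proof}

Lower bounds come from the following notion.

\begin{defn}[Excessive Function]
A nondecreasing function $u:I\to[0,\infty]$ on an interval $I$ is \emph{excessive} if
\begin{equation}\label{eq:exc}
\E u(Z)\le u(\rho(Z))
\end{equation}
for every simple $Z$ with values in $I$.
\end{defn}

\begin{lemma}\label{lem:exc}
\textit{\textbf{(i)} If $u$ is excessive on $I$, then every tree with labels in $I$, law $\mu$, and value $v$ satisfies $\int u\,d\mu\le u(v)$.\\
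\textbf{(ii)} If $\rho$ is mixture concave, it suffices to check~\eqref{eq:exc} for two-valued $Z$.}
\end{lemma}
\begin{proof}
Part (i) follows by induction from the leaves. For (ii), let $Z$ have law $\mu$, and let $\Delta$ be the simplex of laws on the support of $\mu$. The concave function $\rho$ has a supergradient at the relative interior point $\mu$. Hence there is an affine $\ell\ge\rho$ on $\Delta$ with $\ell(\mu)=\rho(\mu)$. The law $\mu$ is a convex combination of vertices of the polytope $\{\nu\in\Delta:\ell(\nu)=\ell(\mu)\}$. Each vertex $\nu$ has at most two atoms and satisfies $\rho(\nu)\le\rho(\mu)$. Thus $\int u\,d\nu\le u(\rho(\nu))\le u(\rho(\mu))$, and we average over the vertices.
\end{proof}

\section{The Guarantee of Nested CVaR}

In this section $\rho=\CVaR_\eps$ with $\eps\in(0,1)$. We first describe the procedure that solves Problem~1.

\begin{defn}[Sweep]
Let $\mu$ have atoms $x_1<\dots<x_n$. The sweep maintains a level $v$ and an \emph{absorbed} measure $\nu\le\mu$ of total mass $m$. Initially, $v=x_1$ and $\nu$ is the part of $\mu$ at $x_1$. While $\nu\ne\mu$, let $x$ and $y$ be the smallest and largest atoms of $\mu-\nu$, and do the following.
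\begin{itemize}
\item[(a)] If $x=v$, absorb the remaining mass at $x$ and leave $v$ unchanged.
\item[(b)] If $x>v$, absorb mass from $y$ continuously and raise $v$ so that $m(y-v)^\eps$ stays constant. Stop when $y$ is exhausted or $v$ reaches $x$.
\end{itemize}
The final level is denoted by $S_\eps(\mu)$.
\end{defn}

If $\eta$ is the mass remaining at $y$, step (b) ends at
\begin{align*}
v'&=\min\Big\{x,\ y-(y-v)\Big(\frac{m}{m+\eta}\Big)^{1/\eps}\Big\},\\
m'&=m\Big(\frac{y-v}{y-v'}\Big)^{\eps}.
\end{align*}
In particular, $v<v'<y$, and no unabsorbed atom ever lies below the level. Each step either exhausts an atom or is followed by a step that does. There are therefore fewer than $2n$ steps.

\begin{theorem}\label{thm:cvar}
\textit{For every finitely supported law $\mu$ on $[0,\infty)$,
\[
R_{\CVaR_\eps}(\mu)=S_\eps(\mu).
\]
Every tree with law $\mu$ has its value in $[S_\eps(\mu),x_n]$, and every number in $(S_\eps(\mu),x_n]$ is the value of such a tree.}
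\end{theorem}

The nearly optimal trees run the sweep backward in time. They reveal the central outcomes first and leave the best and worst outcomes unresolved until the end. A similar pairing of tails appears in Perkins's solution of the Skorokhod embedding problem~\cite{perkins}. To prove optimality, we need a test for excessivity.

\begin{lemma}\label{lem:test}
\textit{Let $u\ge0$ be nondecreasing and Lipschitz on an interval $I$. Suppose that, for almost every $t\in I$,
\begin{equation}\label{eq:test}
\eps\big(u(z)-u(t)\big)\le u'(t)(z-t)\quad\forall z\in I,\ z>t.
\end{equation}
Then $u$ is excessive for $\CVaR_\eps$.}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:exc}(ii), we may take $Z=a+(z-a)B_q$ with $a<z$. Let $w=\CVaR_\eps(Z)$. If $q\ge\eps$, then $w=z$ and there is nothing to prove. Otherwise, $z-w=(1-q/\eps)(z-a)>0$. By~\eqref{eq:test}, the function $t\mapsto(u(z)-u(t))(z-t)^{-\eps}$ is nonincreasing on $[a,w]$. Therefore
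\begin{align*}
u(z)-u(w)&\le(1-q/\eps)^\eps\big(u(z)-u(a)\big)\\
&\le(1-q)\big(u(z)-u(a)\big),
\end{align*}
which is~\eqref{eq:exc}.
\end{proof}

\begin{proof}\textit{(Theorem~\ref{thm:cvar})}
The case $n=1$ is trivial. Let $n\ge2$ and $v^*=S_\eps(\mu)$.

\textit{Step 1: the upper bound.} We show that $R(\nu/m)\le v$ after every step. This holds initially, and step (a) preserves it by Lemma~\ref{lem:ops}(ii).

Consider a step (b) from $(\nu,m,v)$ to $(\nu',m',v')$. Take a tree with law $\nu/m$ and value $\tilde v\le v+\delta<y$. For large $K$, define $q<\eps$ by $(1-q)^K=m/m'$. Above the root, place a path of $K$ nodes. Each moves to a leaf $y$ with probability $q$ and otherwise continues along the path. The new tree has law $\nu'/m'$. By~\eqref{eq:two}, its value is
\[
y-(y-\tilde v)(1-q/\eps)^K\ \longrightarrow\ y-(y-\tilde v)(m/m')^{1/\eps}
\]
as $K\to\infty$. Letting $\delta\to0$ gives $R(\nu'/m')\le v'$. At termination, $R(\mu)\le v^*$.

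\textit{Step 2: an excessive function.} For $t\in[x_1,v^*)$, let $Y(t)$ be the atom $y$ being absorbed as the level rises from $t$, and set $Y(v^*)=Y(v^*-)$. Then $Y$ is a nonincreasing step function. The last step of type (b) ends at $v^*$, strictly below its atom $y$, so $Y>v^*$ everywhere. For $t\in[x_1,v^*]$, define
\begin{gather*}
\omega(t)=\exp\int_{x_1}^t\frac{1-\eps}{Y(\tau)-\tau}\,d\tau,\qquad
u(t)=\eps\int_{x_1}^t\omega(\tau)\,d\tau,\\
L_t(z)=u(t)+\omega(t)(z-t).
\end{gather*}
Except at finitely many $t$, differentiation gives
\begin{equation}\label{eq:lines}
\frac{\partial}{\partial t}L_t(z)=(1-\eps)\,\omega(t)\,\frac{z-Y(t)}{Y(t)-t}.
\end{equation}
Extend $u$ by
\[
u(z)=\min_{t\in[x_1,v^*]}L_t(z),\qquad z\ge v^*.
\]
For $z\le v^*$, the derivative~\eqref{eq:lines} is negative. Hence the two definitions of $u(v^*)$ agree, and $u(z)=L_z(z)\le L_t(z)$ whenever $t\le z\le v^*$. Since $1\le\omega\le\omega(v^*)$, the function $u$ is Lipschitz and strictly increasing on $[x_1,\infty)$.

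We now have $u(z)\le L_t(z)$ for all $t\in[x_1,v^*]$ and all $z\ge t$. As $u'=\eps\omega$ below $v^*$, this is~\eqref{eq:test} for $t<v^*$. For $t>v^*$, condition~\eqref{eq:test} holds because $u$ is concave and increasing on $[v^*,\infty)$. Thus $u$ is excessive.

\textit{Step 3: the lower bound.} Fix $t$ and put $z=Y(t)$. Since $Y$ is nonincreasing,~\eqref{eq:lines} shows that $\tau\mapsto L_\tau(z)$ is nonincreasing before $t$ and nondecreasing after $t$. Hence
\begin{equation}\label{eq:touch}
u(Y(t))=L_t(Y(t)).
\end{equation}
We claim that the sweep preserves the identity
\[
\int u\,d\nu=m\,u(v).
\]
It holds initially, and step (a) adds mass at $v$ itself. During step (b), $dm/dv=\eps m/(y-v)$, so by~\eqref{eq:touch}
\[
\frac{d}{dv}\big(m\,u(v)\big)=\big(u(v)+\omega(v)(y-v)\big)\frac{dm}{dv}=u(y)\frac{dm}{dv}.
\]
This is also the rate of change of $\int u\,d\nu$, which proves the claim. At termination, $\int u\,d\mu=u(v^*)$. If a tree with law $\mu$ has value $w$, Lemma~\ref{lem:exc}(i) gives $u(v^*)\le u(w)$. Hence $w\ge v^*$.

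\textit{Step 4: the range.} No value exceeds $x_n$. Choose $K$ with $p=\mu(\{x_n\})^{1/K}\ge\eps$, and form a path of $K$ nodes ending in a leaf $x_n$. Each node continues with probability $p$ and otherwise draws a leaf from $\mu$ conditioned on $[0,x_n)$. This tree has law $\mu$ and value $x_n$. Join it, with weight $q$, to any tree with law $\mu$ and value $w$. By~\eqref{eq:two}, the resulting values cover $[w,x_n]$ as $q$ varies.
\end{proof}

For two atoms the sweep has one step, and
\begin{equation}\label{eq:bern}
S_\eps(xB_p)=x\big(1-(1-p)^{1/\eps}\big).
\end{equation}
This case is a goal-reaching problem of the kind solved for special casinos in~\cite{dubins}, and we claim no novelty for it. It converts a nested value into a chance constraint.

\begin{corollary}\label{cor:tail}
\textit{For every MDP, every policy, and every $x>J$,
\[
\PP(X\ge x)\le1-(1-J/x)^\eps,
\]
and the bound cannot be improved.}
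\end{corollary}
\begin{proof}
For $J<x'<x$, the variable $X_N$ dominates $x'B_p$ with $p=\PP(X_N\ge x')$. Apply~\eqref{eq:cert}, Lemma~\ref{lem:ops}(iii), and~\eqref{eq:bern}. Then let $N\to\infty$ and $x'\uparrow x$. Sharpness is Theorem~\ref{thm:cvar} for $xB_p$.
\end{proof}

\subsection{Bounded Risk-to-Go}

Solving the Bellman equation yields a stationary policy and its nested risk $J(s)$ from every state $s$. A bound on all of these values forces an exponential tail. Define
\[
\theta_\eps=\min_{z>0}\ z\,(1-e^{-z})^{-1/\eps}.
\]

\begin{theorem}\label{thm:rate}
\textit{Let $\bar J>0$. If a stationary policy has $J(s)\le\bar J$ for all $s\in\mathcal S$, then
\[
\E(X-x)_+\le\eps^{-1}\bar J\,e^{-\theta_\eps x/\bar J},\qquad x\ge0.
\]
For every $\theta'>\theta_\eps$, there is a one-action MDP with $\max_sJ(s)\le1$ in which $e^{\theta'x}\PP(X\ge x)$ is unbounded in $x$.}
\end{theorem}
\begin{proof}
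Scale so that $\bar J=1$. Write $\theta=\theta_\eps$ and $f(d)=-\log(1-d^\eps)$. The substitution $z=f(d)$ gives $\theta=\min_{0<d<1}f(d)/d$. The ratio diverges at both endpoints, so it has a minimizer $d_0$, at which $f(d_0)=\theta d_0$ and $f'(d_0)=\theta$. Define
\[
h(1-d)=\begin{cases}e^{-\theta d},&0\le d\le d_0,\\ 1-d^\eps,&d_0\le d\le1.\end{cases}
\]
Then $h$ is increasing, convex, and $C^1$ on $[0,1]$. Also $h(0)=0$ and $h'(0)=\eps$, so $h(t)\ge\eps t$.

The function $h$ is excessive. By convexity, it suffices to check~\eqref{eq:test} at $z=1$ and $t=1-d$. For $d\ge d_0$ it is an equality. For $d\le d_0$ it reads $\eps\le\theta d/(e^{\theta d}-1)$, which holds because the right side decreases in $d$ and equality holds at $d_0$.

Next, $h'\ge\theta h$. For $d\le d_0$ this is an equality, and for $d_0<d<1$ it says that $f'(d)\ge\theta$. The function $1/f'(d)=(d^{1-\eps}-d)/\eps$ is concave. It equals $1/\theta$ at $d_0$ and, by the mean value theorem for $f$, at some point of $(0,d_0)$. It is therefore at most $1/\theta$ beyond $d_0$. Consequently,
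\begin{equation}\label{eq:pay}
h(t-c)\le e^{-\theta c}h(t),\qquad 0\le c\le t\le1.
\end{equation}

Starting from $X_{-1}=0$, we prove by induction on $N$ that
\[
\eps\,\E_s(X_N-x)_+\le e^{-\theta x}h(J(s))
\]
for all initial states $s$ and all $x\ge0$. Let $c$ be the cost at $s$ and $s'$ the next state, so that $J(s)=c+\CVaR_\eps(J(s'))$. If $c\ge x$, the left side is at most $\eps(J(s)-x)\le h(J(s)-x)$. If $c<x$, the induction hypothesis and excessivity bound it by
\[
e^{-\theta(x-c)}\E h(J(s'))\le e^{-\theta(x-c)}h(J(s)-c).
\]
In both cases~\eqref{eq:pay} completes the step. Since $h\le1$, letting $N\to\infty$ proves the bound.

For sharpness, take $e^{-\theta'd_0}<q<e^{-\theta d_0}=1-d_0^\eps$. By~\eqref{eq:bern}, some tree with the law of $B_q$ has value at most $1-d_0$. Let $s_0$ charge $d_0$ and move to its root. Make the internal nodes cost-free, identify the leaves $1$ with $s_0$, and identify the leaves $0$ with the goal. Induction on $N$ shows that $J_N(s_0)\le1$ and that $J_N$ at each node is at most its value in the tree. Finally, $\PP(X\ge(k+1)d_0)=q^k$ for every $k$.
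\end{proof}

For the expectation, the corresponding rate is $1$, as in Khasminskii's lemma~\cite{khas}. Thus $\theta_\eps$ measures the tail decay gained by using nested CVaR.

\section{General Coherent Risk Measures}

We now let $\rho$ be any law-invariant coherent measure other than the worst case. That is, $\rho(Z)<\max Z$ for some simple $Z$. We first show how to assemble an arbitrary law from two-valued ones.

\begin{lemma}\label{lem:embed}
\textit{Let $X\ge0$ be simple.\\
\textbf{(i)} Let $\lambda>0$. Suppose that each atom $x>\lambda$ is assigned $p_x\in(0,1]$ with $R(xB_{p_x})\le\lambda$, and that $\sum_{x>\lambda}\PP(X=x)/p_x\le1$. Then $R(X)\le2\lambda$.\\
\textbf{(ii)} If $R(bB_{b^{-r}})\le1$ for some $b>1$ and $r\ge1$, then $R(X)\le2b\|X\|_r$.}
\end{lemma}
\begin{proof}
\textbf{(i)} Mix the laws of $\lambda+xB_{p_x}$ with weights $\PP(X=x)/p_x$, and give the remaining weight to the constant $\lambda$. The mixture is supported on $[\lambda,\infty)$ and has mass $\PP(X=x)$ at $\lambda+x$ for each atom $x>\lambda$. It therefore dominates $X$, and Lemma~\ref{lem:ops} applies.

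\textbf{(ii)} Lemma~\ref{lem:ops}(iv) gives $R(b^jB_{b^{-rj}})\le1$ for all $j\ge1$. For $z>1$, choose $j$ with $z\le b^j<bz$. By monotonicity, $R(zB_{(bz)^{-r}})\le1$. Assuming $X\ne0$, apply (i) with $\lambda=b\|X\|_r$ and $p_x=(bx/\lambda)^{-r}$.
\end{proof}

Define the \emph{moment exponent}
\[
\gamma=\sup\{r\ge1:\ \|Z\|_r\le\rho(Z)\ \text{for all simple }Z\ge0\}.
\]

\begin{theorem}\label{thm:moment}
\textit{The exponent $\gamma$ is finite, and $\|X\|_\gamma\le J$ for every MDP and policy. For every $r>\gamma$, there is $C_r<\infty$ such that all simple $X\ge0$ satisfy}
\[
\|X\|_\gamma\le R_\rho(X)\le C_r\|X\|_r.
\]
\end{theorem}
\begin{proof}
The set defining $\gamma$ contains $1$. It is bounded because $\|Z\|_r\to\max Z$ as $r\to\infty$, and it contains $\gamma$ by continuity. Thus $x^\gamma$ is excessive on $[0,\infty)$. Lemma~\ref{lem:exc}(i) and monotone convergence give both bounds on $\|X\|_\gamma$.

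Let $r>\gamma$. After scaling, some simple $Z\ge0$ has $\rho(Z)\le1<\E Z^r$. Let $W_k$ be the product of $k$ independent copies of $Z$, so that $R(W_k)\le1$. The number of values of $W_k$ is polynomial in $k$, whereas $\E W_k^r$ grows exponentially. Hence $b^r\PP(W_k=b)>1$ for some $k$ and $b$. Then $b>1$ and $W_k$ dominates $bB_{b^{-r}}$. Lemma~\ref{lem:embed}(ii) gives the claim with $C_r=2b$.
\end{proof}

Taking $X=p^{-1/r}B_p$ with $p\to0$ and $r$ close to $\gamma$ shows that $J$ bounds no moment of order above $\gamma$. However strongly $\rho$ penalizes the tail in one step, the initial nested value alone guarantees only a power law.

\subsection{Mixture-Concave Measures}

For mixture-concave $\rho$, we can close the gap between the two norms in Theorem~\ref{thm:moment}. The answer depends only on
\[
g(p)=\rho(B_p).
\]
This function is concave, with $g(0)=0$ and $p\le g(p)\le1$. Moreover, $g(p)<1$ for some $p>0$, since otherwise monotonicity would force $\rho(Z)=\max Z$ for all simple $Z$.

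A \emph{chain} is a finite sequence $\boldsymbol p=(p_1,\dots,p_k)$ in $(0,1]$. Its probability and multiplier are
\[
P(\boldsymbol p)=\prod_ip_i,\qquad M(\boldsymbol p)=\prod_i\frac1{g(p_i)}.
\]
Consider the tree that runs $k$ trials with these success probabilities, charges $M(\boldsymbol p)$ if all succeed, and charges nothing otherwise. Its value is $1$. For $x>1$, define the finite quantities
\[
H(x)=\inf_{M(\boldsymbol p)\ge x}\frac1{P(\boldsymbol p)},\qquad
\Phi(x)=\int_1^x\frac{H(t)}t\,dt.
\]
Set $\Phi=0$ on $[0,1]$ and $\|X\|_\Phi=\inf\{\lambda>0:\E\Phi(X/\lambda)\le1\}$.

\begin{theorem}\label{thm:orlicz}
\textit{Let $\rho$ be mixture concave.\\
\textbf{(i)} For every convex $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ and every $v>0$,
\begin{equation}\label{eq:loss}
\sup_{J\le v}\E\varphi(X)=\sup_{\boldsymbol p}\ P(\boldsymbol p)\,\varphi\big(vM(\boldsymbol p)\big),
\end{equation}
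where the left supremum is over all MDPs and policies.\\
\textbf{(ii)} The function $\Phi$ is convex, and $\|X\|_\Phi\le J$ for every MDP and policy. For all simple $X\ge0$,}
\[
\|X\|_\Phi\le R_\rho(X)\le4\|X\|_\Phi.
\]
\end{theorem}
\begin{proof}
\textbf{(i)} The trees of the chains, scaled by $v$, give the inequality $\ge$. For the converse, let $U(v)$ denote the right side of~\eqref{eq:loss}, for $v\ge0$. Then $U$ is convex and nondecreasing, $U(0)=0$, and $U\ge\varphi$. Appending $p$ to a chain shows that
\[
p\,U(w/g(p))\le U(w).
\]
Let $Z=a+(z-a)B_p$ with $0\le a<z$ and $0<p<1$. Put $w=\rho(Z)=a+g(p)(z-a)$. Then
\[
Z=\frac aw\cdot w+\Big(1-\frac aw\Big)\cdot\frac{w}{g(p)}B_p.
\]
By convexity,
\[
\E U(Z)\le\frac awU(w)+\Big(1-\frac aw\Big)p\,U\Big(\frac w{g(p)}\Big)\le U(w).
\]
By Lemma~\ref{lem:exc}, $U$ is excessive and $\E\varphi(X_N)\le U(J_N)\le U(v)$. Now let $N\to\infty$.

\textbf{(ii)} We first show that $H(x)/x$ is nondecreasing. Let $1<x'<x$, let $M(\boldsymbol p)\ge x$, and put $t=x/x'$. Since $P(\boldsymbol p)\le1/M(\boldsymbol p)<1/t$, we can write $t=\prod_it_i$ with $1\le t_i\le1/p_i$. Concavity gives $g(t_ip_i)\le t_ig(p_i)$. The chain $(t_ip_i)_i$ therefore has multiplier at least $x'$ and probability $tP(\boldsymbol p)$. Taking the infimum over $\boldsymbol p$ yields $H(x')\le H(x)/t$, as claimed. It follows that $\Phi$ is convex and that
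\begin{equation}\label{eq:HPhi}
\Phi(x)\le H(x)\le\Phi(2x),\qquad x>1.
\end{equation}

By~\eqref{eq:HPhi} and the definition of $H$, every chain has $P(\boldsymbol p)\Phi(M(\boldsymbol p))\le1$. Part (i) with $\varphi=\Phi(\cdot/v)$ shows that $J\le v$ implies $\E\Phi(X/v)\le1$. This gives $\|X\|_\Phi\le J$ and, on taking the infimum over trees, $\|X\|_\Phi\le R(X)$.

Finally, let $X$ be simple and $\lambda>2\|X\|_\Phi$. Convexity and $\Phi(0)=0$ give $\E\Phi(2X/\lambda)<1$. By~\eqref{eq:HPhi},
\[
\sum_{x>\lambda}\PP(X=x)H(x/\lambda)<1.
\]
For each atom $x>\lambda$, choose a chain with multiplier at least $x/\lambda$ whose probability $p_x$ is close to $1/H(x/\lambda)$. We can do so with $\sum_{x>\lambda}\PP(X=x)/p_x\le1$. The tree of that chain and Lemma~\ref{lem:ops} give $R(xB_{p_x})\le\lambda$. Lemma~\ref{lem:embed}(i) now yields $R(X)\le2\lambda$.
\end{proof}

Part (i) says that, for any convex loss, a sequence of all-or-nothing trials is the worst MDP. The Appendix derives the following two consequences.

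\begin{corollary}[CVaR]\label{cor:cvar}
\textit{If $\rho=\CVaR_\eps$, then for every $\beta\in(0,1)$, every MDP, and every policy,
\[
\CVaR_\beta(X)\le(1-\eps+\eps/\beta)\,J.
\]
The constant is optimal.}
\end{corollary}

This inequality can also be obtained by combining the consistency of expectiles~\cite{weber,bellini} with their known comparison to CVaR~\cite{drapeau}. We include it for contrast with EVaR. Let
\[
D(t\|p)=t\log\frac tp+(1-t)\log\frac{1-t}{1-p}.
\]

\begin{corollary}[EVaR]\label{cor:evar}
\textit{The moment exponent of $\EVaR_\eps$ is the unique $\gamma_\eps>1$ such that
\[
\max_{0<t<1}D(t\|t^{\gamma_\eps})=\log(1/\eps).
\]
It satisfies $1\le\gamma_\eps-e\log(1/\eps)\le2$. For all $\eps\in(0,1)$ and all simple $X\ge0$,}
\[
\|X\|_{\gamma_\eps}\le R_{\EVaR_\eps}(X)\le2e^2\|X\|_{\gamma_\eps}.
\]
\end{corollary}

\section{Numerical Examples}

Table~\ref{tab} evaluates the formulas above at the levels $\eps=0.7$ and $\eps=0.3$ used for the rover in~\cite{ahmadi}, and at $\eps=0.05$. For instance, a policy with nested $\CVaR_{0.3}$ equal to $40$ costs $80$ or more with probability below $0.19$, and its static $\CVaR_{0.3}$ is at most $68$. Nested $\EVaR_{0.3}$ bounds the fifth moment of the cost but not the sixth.

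\begin{table}[t]
\centering
\setlength\tabcolsep{4pt}
\begin{tabular}{ccccc}\toprule
&\multicolumn{3}{c}{Nested CVaR}&Nested EVaR\\
$\eps$&$\sup\CVaR_\eps(X)/J$&$\sup\PP(X\ge2J)$&$\theta_\eps$&$\gamma_\eps$\\\midrule
0.7&1.30&0.384&1.9&2.6\\
0.3&1.70&0.188&3.2&5.0\\
0.05&1.95&0.034&5.6&9.9\\\bottomrule
\end{tabular}
\caption{Sharp horizon-free guarantees for $0<J<\infty$ (rounded).}
\label{tab}
\end{table}

To illustrate the sweep, let $\mu$ be uniform on $\{0,1,2\}$ and let $\eps=1/2$. Starting from $(v,m)=(0,1/3)$, the sweep absorbs mass from $2$ until $(v,m)=(1,\sqrt2/3)$. It then absorbs the atom $1$ and finally the rest of the atom $2$. Hence
\[
R(\mu)=2-\big((1+\sqrt2)/3\big)^2\approx1.35.
\]
The mean is $1$ and the static CVaR is $5/3$. The nested CVaR can be any number in $(R(\mu),2]$.

The loss of exponential tails under nested EVaR already occurs in minimum-time problems. Let $t$ be a maximizer in Corollary~\ref{cor:evar} and put $p=t^{\gamma_\eps}$, so that $g(p)=t$. A rover pays $1$ per step and faces $k$ gates in series. At each gate it exits to the goal with probability $1-p$ and otherwise moves on. Beyond the last gate lies a corridor of $\lfloor t^{-k}\rfloor$ cells. Then
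\[
J=1+t+\dots+t^{k-1}+t^k\lfloor t^{-k}\rfloor\le1+\frac1{1-t},
\]
while $\PP(X\ge t^{-k})\ge p^k$. Since $D(\tau\|q)\le\tau\log(1/q)$ for $\tau\ge q$, formula~\eqref{eq:gevar} in the Appendix gives
\[
\EVaR_\eps(X)\ge t^{-k}\min\Big\{1,\frac{\log(1/\eps)}{k\log(1/p)}\Big\}.
\]
The static EVaR thus grows exponentially in $k$ while the nested EVaR stays bounded.

\section{Conclusions}

We determined what a nested risk value guarantees about the distribution of the total cost. The answer is exact for CVaR. It is exact for convex losses, and otherwise within a factor of four, for every mixture-concave measure. For the remaining law-invariant coherent measures, we determined only the moment exponent. The extremal CVaR trees use long horizons and small transition probabilities, so stronger guarantees may hold when those probabilities are bounded below. That case remains open, as does an exact formula for $R_\rho$ under other spectral measures.

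\normalsize

\section*{Appendix}

We prove the two corollaries of Section V.

\begin{proof}\textit{(Corollary~\ref{cor:cvar})}
Here $g(p)=\min\{1,p/\eps\}$. If all entries of a chain are at least $\eps$, then $M(\boldsymbol p)=1$. Otherwise, $P(\boldsymbol p)M(\boldsymbol p)\le\eps$. Let $J\le v$ with $v>0$, and put $\zeta=(1-\eps)v$. In both cases,
\[
P(\boldsymbol p)\big(vM(\boldsymbol p)-\zeta\big)_+\le\eps v.
\]
Theorem~\ref{thm:orlicz}(i) gives $\E(X-\zeta)_+\le\eps v$, and~\eqref{eq:cvar} gives the bound.

For sharpness, let the root lead to a leaf $1$ with probability $\beta$. Otherwise let it lead to a node that draws $(\eps/p)B_p$, where $p<\eps$. This tree has value $1$. As $p\to0$, the $\CVaR_\beta$ of its law tends to $(\beta+(1-\beta)\eps)/\beta=1-\eps+\eps/\beta$.
\end{proof}

\begin{proof}\textit{(Corollary~\ref{cor:evar})}
By~\cite{javid}, $\EVaR_\eps$ is the largest expectation over all laws within relative entropy $\log(1/\eps)$ of the given law. Hence
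\begin{equation}\label{eq:gevar}
g(p)=\max\{t\in[p,1]:\ D(t\|p)\le\log(1/\eps)\}.
\end{equation}
For $r\ge1$, we have $r\le\gamma$ if and only if $g(p)^r\ge p$ for all $p$. Necessity follows by taking $Z=B_p$, and sufficiency from Theorem~\ref{thm:orlicz}(i) with $\varphi(x)=x^r$. Since $D(\cdot\|p)$ increases on $[p,1]$, the substitution $p=t^r$ turns this condition into
\[
G(r):=\sup_{0<t<1}D(t\|t^r)\le\log(1/\eps).
\]
Now
\[
D(t\|t^r)=(r-1)\,t\log\frac1t+(1-t)\log\frac{1-t}{1-t^r}.
\]
Extended by $0$ at $t\in\{0,1\}$, this is jointly continuous in $(t,r)$. For $0<t<1$, it is strictly increasing in $r\ge1$. Thus $G$ is continuous and strictly increasing, $G(1)=0$, and the supremum is attained in $(0,1)$ when $r>1$. The last term lies in $[-1/e,0]$, so
\[
(r-2)/e\le G(r)\le(r-1)/e.
\]
This proves the formula for $\gamma=\gamma_\eps$ and the bounds on it.

Let $t$ be a maximizer at $r=\gamma$ and let $p=t^\gamma$. By~\eqref{eq:gevar}, $g(p)=t$, so $b=1/t$ satisfies $R(bB_{b^{-\gamma}})\le1$. Theorem~\ref{thm:moment} and Lemma~\ref{lem:embed}(ii) give
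\[
\|X\|_\gamma\le R(X)\le2b\|X\|_\gamma.
\]
It remains to show that $b\le e^2$. Put
\[
\Lambda=\log\frac{t(1-p)}{p(1-t)}\ge\log\frac tp=(\gamma-1)\log b>0.
\]
The derivative of $D(t\|t^\gamma)$ in $t$ is $\Lambda-\gamma(1-e^{-\Lambda})$, and it vanishes at the maximizer. Therefore
\[
\gamma=\frac{\Lambda}{1-e^{-\Lambda}}=\frac\Lambda2+\frac\Lambda2\coth\frac\Lambda2\ge\frac\Lambda2+1.
\]
The last two displays give $(\gamma-1)\log b\le2(\gamma-1)$, so $b\le e^2$.
\end{proof}

\end{document}
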